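# Plug-in FDR control for multiple Fisher's exact tests under arbitrary dependence between endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null proportion estimators increase the power of the Benjamini–Hochberg (BH) procedure, but their finite-sample guarantees for discrete tests assume independent $p$-values. This paper removes that assumption for balanced two-sample comparisons of binary endpoints. The null endpoints need only be jointly independent of the group labels. The new estimator repeats each test within the strata formed by two fictitious group assignments. If $p$-values below a fixed $t_0>0$ are rounded up to $t_0$, the plug-in procedure has FDR at most $\alpha+\delta$ in finite samples, where $\delta\ge0$ is chosen by the user.

Two efficiency results are proved for independent subjects. At every group size, the $m_0$ true nulls contribute at most $m_0\{1+O(\sqrt\Gamma\log(e/\Gamma))\}$ to the estimator in expectation, where $\Gamma$ is their mean absolute correlation. A relative excess of order $\sqrt\Gamma$ is in general unavoidable. If $\delta>0$, the group size grows and the mean absolute correlation of all endpoints vanishes, then the estimator is asymptotically no larger than the conditional mean estimator designed for independence, apart from an explicit floor. The results cover Storey's transformation with $0<\lambda<1/2$.

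## 1. Introduction

### 1.1. Background

The plug-in BH procedure replaces the number $m$ of hypotheses in the critical values of Benjamini and Hochberg (1995) by an estimate of the number $m_0$ of true nulls. Under independence it controls the false discovery rate (FDR) if the estimator is monotone and satisfies an inverse moment condition (Storey et al., 2004; Blanchard and Roquain, 2009).

Meah and Döhler (2023) verified this condition for a large class of sums of transformed $p$-values. They also adjusted these sums so that discreteness causes no bias among the true nulls. Their theory assumes independence, and they examined dependent binary endpoints by simulation only.

The restriction matters, because endpoints measured on the same subjects are rarely independent. Suppose, for example, that all endpoints are copies of one null endpoint and $m$ is large. Storey's estimator with parameter $\lambda$ then leads to the rejection of everything whenever the common $p$-value is at most $\lambda$. So the FDR can approach $\lambda$, whatever the nominal level. Even the non-adaptive BH procedure can fail under Gaussian dependence (Dobriban, 2026; Lei, 2026).

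Earlier remedies are of four kinds.

- Procedures valid for arbitrary $p$-values start from a correction such as the harmonic factor of Benjamini and Yekutieli (2001); see Blanchard and Roquain (2009) and Ramdas (2026).
- Conditional calibration (Fithian and Lei, 2022) requires the relevant conditional distributions to be known.
- Guarantees based on weak dependence or the bootstrap are asymptotic (Storey et al., 2004; Romano et al., 2008).
- Permutation methods give finite-sample confidence bounds for the number of false nulls (Meinshausen and Bühlmann, 2005) and for the false discovery proportion (Meinshausen, 2006; Hemerik et al., 2019; Blanchard et al., 2020).

The last line of work is the closest to this paper and uses the same kind of assumption. It deals with the unknown set of true nulls by permuting a superset of it, or by maximizing over candidate sets. Another idea is to down-weight apparently significant endpoints in the permutation distribution (Guo and Pan, 2005; Xie et al., 2005). To my knowledge, that idea has had no finite-sample FDR guarantee.

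### 1.2. Contributions

This paper constructs a plug-in estimator whose validity requires no condition on the dependence between endpoints.

- An inverse moment inequality is proved that needs no independence (Proposition 2.1). It yields finite-sample FDR control for the truncated plug-in procedure of Section 1.4, provided the null endpoints are jointly independent of the labels (Theorem 2.1).
- For independent subjects, the excess due to the true nulls vanishes with their mean absolute correlation, even at a fixed group size (Theorem 3.1). The order of this excess cannot in general be improved beyond a logarithm (Proposition 3.1).
- For large groups and weakly correlated endpoints, the estimator is asymptotically at least as efficient as the conditional mean estimator of Meah and Döhler, when the latter exceeds an explicit floor (Theorem 3.2).

The main device is to test each endpoint conditionally on fictitious assignments. This makes the estimation step exactly uncorrelated with the permutation step for every true null, however discrete the tests are.

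Section 2 defines the estimator and states its validity. Section 3 treats efficiency, Section 4 concerns implementation, and Section 5 concludes. The proofs of the main results are in the Appendix.

### 1.3. Distributional assumptions

There are $n=2N$ subjects and $m$ endpoints, with outcomes $Y_{ij}\in\{0,1\}$. Let $\Omega$ be the set of $N$-element subsets of $\{1,\dots,n\}$, called *assignments*. The first group is $Z\in\Omega$. The symbols $E_a,E_b,E_c$ denote uniform averages over $\Omega$ with the data held fixed.

For $a\in\Omega$ put $K_j(a)=\sum_{i\in a}Y_{ij}$. Let $p_j(a)$ be the two-sided Fisher $p$-value of endpoint $j$ when $a$ is taken as the first group. The observed $p$-value is $p_j=p_j(Z)$, and $E_a\mathbf 1\{p_j(a)\le t\}\le t$ for all $t$.

Write $\mathcal H_0$ and $\mathcal H_1$ for the true and false nulls. FDR control uses only the following assumption.

**(Exch)** Conditionally on the columns $(Y_{\cdot j})_{j\in\mathcal H_0}$, the assignment $Z$ is uniform on $\Omega$.

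This holds in a randomized experiment in which treatment does not affect the null endpoints. The other columns may depend on $Z$ and on the null columns in any way.

The efficiency results use a sampling model that implies (Exch).

**(Samp)** The assignment $Z$ is uniform. Given $Z$, the rows of $Y$ are independent, with one law in the first group and another in the second. The two laws have the same joint marginal on the coordinates in $\mathcal H_0$.

Under (Samp), let $r_{jk}$ be the larger of the two within-group absolute correlations of endpoints $j$ and $k$. Set $r_{jj}=1$, and otherwise count a correlation with a constant as zero. For a nonempty set $J$ of endpoints define
$$\Gamma(J)=|J|^{-2}\sum_{j,k\in J}r_{jk}.$$
Independent endpoints have $\Gamma(J)=1/|J|$.

### 1.4. FDR control for plug-in estimates

Fix $0<t_0<t_1\le1$. Put $\tau(t)=\max(t,t_0)$ for $t\le t_1$, and $\tau(t)=\infty$ otherwise. Given an estimate $\widehat m>0$, the *truncated plug-in procedure* rejects the hypotheses with the $\hat k$ smallest $p$-values, where
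$$\hat k=\max\{k:\tau(p_{(k)})\le\alpha k/\widehat m\},\qquad\max\emptyset=0.\tag{1}$$
It coincides with the usual plug-in procedure whenever the latter's threshold lies in $[t_0,t_1]$.

The reason for truncating is that the false nulls are unrestricted. In that situation the FDR of BH can be of order $\alpha\log(1/\alpha)$, even with independent uniform null $p$-values (Su, 2018).

For nonnegative weights $w=(w_j)$ define
$$M_J(w;b)=\max_{t_0\le t\le t_1}\frac1t\sum_{j\in J}w_j\mathbf 1\{p_j(b)\le t\},\qquad M_0(b)=M_{\mathcal H_0}(\mathbf 1;b).$$
Taking $t=\tau(p_{(\hat k)})$ when $\hat k\ge1$ gives a bound of the type used by Su (2018):
$$\mathrm{FDP}\le\alpha\,M_0(Z)/\widehat m.\tag{2}$$
So $\widehat m$ has to dominate $M_0(Z)$ in an inverse moment sense. The distribution of $M_0$ reflects the number of true nulls, their discreteness and their dependence.

## 2. A general result for plug-in estimators under dependence

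### 2.1. Stratified conditional means

Let $g:[0,1]\to[0,1]$ be non-decreasing, with $\nu=\int_0^1g\in(1/2,1)$. Put
$$\lambda=1-\nu,\qquad\kappa=\lambda/\nu<1.$$
For Storey's transformation $g(u)=\mathbf 1\{u>\lambda\}$, this $\lambda$ is the usual parameter.

Let $\mathcal P$ be a partition of the subjects into strata, and let $a\in\Omega$. Draw $a'$ uniformly among the assignments that have as many members as $a$ in every stratum. With $U$ uniform on $[0,1]$, set
$$R=\Pr\nolimits_{a'}\{K_j(a')>K_j(a)\}+U\Pr\nolimits_{a'}\{K_j(a')=K_j(a)\},$$
$$G_j(a\mid\mathcal P)=E_U\,g\bigl(2\min(R,1-R)\bigr).$$
This is the conditional mean adjustment of Meah and Döhler, applied to an exact stratified test. It is not randomized, since $U$ is integrated out.

Write $G_j(a)$, $G_j(a\mid b)$ and $G_j(a\mid b,c)$ when $\mathcal P$ is trivial, generated by $b$, or generated by $b$ and $c$. The conditional mean estimator is
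$$\widehat m_0^{\rm mean}=\frac1\nu\Bigl(1+\sum_{j=1}^mG_j(Z)\Bigr).$$

If $a$ is permuted uniformly within strata, then $R$ is uniform. Hence, for every data set and all $b,c$,
$$0\le G_j\le1,\qquad E_aG_j(a\mid b)=E_aG_j(a\mid b,c)=\nu.\tag{3}$$

### 2.2. The estimator

For a nonnegative function $T$ on $\Omega$ or $\Omega^2$, a level $\theta\in(0,1)$ and $u_0\ge0$, define
$$\Psi_\theta(T;u_0)=\min_{u\ge u_0}\bigl\{u+\theta^{-1}E(T-u)_+\bigr\},$$
where $E$ is the uniform average. For $u_0=0$ this is the mean of the largest $\theta$-fraction of the values of $T$ (Rockafellar and Uryasev, 2002).

Fix $\delta\in[0,1-\kappa]$ and consider three families of weights:
$$W_{0j}=\frac{\mathbf 1\{p_j>\delta^2\}}{1-\delta},\qquad W_{1j}=\frac{G_j(Z\mid b)}{\nu},\qquad W_{2j}=\frac{G_j(Z\mid b,c)}{\nu}\cdot\frac{1-G_j(c\mid b)}{\lambda}.$$
For a set $J$ of endpoints put $T_i=M_J(W_i;b)$. Thus $T_0$ and $T_1$ are functions of $b$, and $T_2$ is a function of $(b,c)$. Define
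$$u_0=\max\{1,\ \kappa\Psi_\kappa(T_0;0),\ \Psi_\kappa(T_1;0)\},\qquad\widehat m(J)=\Psi_{\kappa\lambda}(T_2;u_0).\tag{4}$$
The proposed estimator is $\widehat m_0^{\rm perm}=\widehat m(\{1,\dots,m\})$.

The three terms have distinct roles. The term $T_1$ is a permutation count in which endpoints are weighted by their evidence of being null. The term $T_0$ provides a floor. The term $T_2$ provides a safety margin. If some assignment $c$ makes unusually many nulls significant, this is visible on average among the endpoints that are not significant under $Z$.

### 2.3. Validity

The following inequality takes the place of the convex ordering argument used under independence.

**Proposition 2.1.** *Let $v:\Omega\to[0,1]$ have mean $\lambda<1/2$, and put $y=(1-v)/\nu$. Suppose that*
$$0\le H(a,c)\le v(c)\quad\text{and}\quad E_aH(a,c)=\nu v(c)$$
*for all $a,c\in\Omega$. Then*
$$Q(a)=\Psi_\lambda\Bigl(\frac{H(a,\cdot)}{\nu\lambda};\ \max\{\kappa,y(a)\}\Bigr)$$
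*satisfies $E_a[1/Q(a)]\le1$.*

**Theorem 2.1.** *Assume (Exch). For all $N$, $m$ and $\alpha$, procedure (1) with $\widehat m_0^{\rm perm}$, or with any larger estimator, satisfies*
$$\mathrm{FDR}\le\alpha+\delta.$$
*In particular, $\delta=0$ gives FDR control at level $\alpha$.*

A positive $\delta$ keeps very strong signals from inflating the floor. A target level $\alpha>\delta$ is then met by running (1) at level $\alpha-\delta$.

The proof uses only (3), the validity of the permutation $p$-values, and the fact that $p_j(\cdot)$ and $G_j(\cdot)$ depend on column $j$ alone. It therefore applies also to unbalanced designs and to other permutation statistics.

## 3. Efficiency for discrete $p$-values

### 3.1. The contribution of the true nulls

Define the effective number of true nulls by
$$m_0^{\rm eff}=\max_{t_0\le t\le t_1}\frac1t\sum_{j\in\mathcal H_0}\Pr(p_j\le t).$$
Super-uniformity gives $m_0^{\rm eff}\le m_0$, and the inequality can be strict for discrete tests.

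**Theorem 3.1.** *Assume (Samp) and $m_0\ge1$, and put $\Gamma_0=\Gamma(\mathcal H_0)$. Then*
$$\widehat m_0^{\rm perm}\le\widehat m(\mathcal H_0)+\widehat m(\mathcal H_1),$$
*and*
$$\mathbb E\bigl(\widehat m(\mathcal H_0)-m_0^{\rm eff}\bigr)_+\le C\,m_0\sqrt{\Gamma_0}\,\log(e/\Gamma_0).$$
*The constant $C$ depends only on $\nu$ and $t_0$. In particular, it does not depend on $N$.*

For independent endpoints the excess is $O(\sqrt{m_0}\log(em_0))$ at every group size. Since the target is $m_0^{\rm eff}$, the estimator also corrects for part of the conservativeness of the rejection step.

An excess of order $m_0\sqrt{\Gamma_0}$ can be necessary even when the false nulls contribute nothing to Storey's estimator.

**Proposition 3.1.** *Fix $\alpha\in(0,1)$ and $0<t_0<t_1<\lambda$. There is $c_0>0$ with the following property. For every large $k$ and every multiple $m_0$ of $k$, there are $N$, $m$ and a model satisfying (Exch) such that:*

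- *the null parts of the rows are i.i.d., with $\Gamma_0=1/k$;*
- *every false null $p$-value is at most $\lambda$;*
- *every estimator $\widehat m$ for which (1) has FDR at most $\alpha$ in this model satisfies $\mathbb E(\widehat m-m_0)_+\ge c_0m_0\sqrt{\Gamma_0}$.*

### 3.2. Comparison with the conditional mean estimator

The next result includes the false nulls. It makes no assumption on their number, on the effect sizes or on the event probabilities. It therefore covers rare events, for which the tests remain discrete as $N$ grows.

**Theorem 3.2.** *Fix $g$, $t_0$, $t_1$ and $\delta\in(0,1-\kappa]$, with $g(u)\to0$ as $u\downarrow0$. Along any sequence of models satisfying (Samp) with $N\to\infty$ and $\Gamma(\{1,\dots,m\})\to0$,*
$$\frac1m\,\mathbb E\Bigl(\widehat m_0^{\rm perm}-\max\Bigl\{\frac{\kappa m}{1-\delta},\ \widehat m_0^{\rm mean}-(m_0-m_0^{\rm eff})\Bigr\}\Bigr)_+\longrightarrow0.$$

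The floor $\kappa$ equals $1/3$ for $\lambda=1/4$ and $1/19$ for $\lambda=0.05$.

To translate this into rejections, fix $\varepsilon>0$ and suppose that $\widehat m_0^{\rm mean}\ge\kappa m/(1-\delta)$ with probability tending to one. Then $\widehat m_0^{\rm perm}\le(1+\varepsilon)\widehat m_0^{\rm mean}$ with probability tending to one. On this event, (1) makes every rejection of the usual plug-in procedure with $\widehat m_0^{\rm mean}$ at level $\alpha/(1+\varepsilon)$, provided that procedure's threshold lies in $[t_0,t_1]$.

## 4. Some remarks on implementation

### 4.1. Monte Carlo evaluation

Each $G_j$ requires a convolution of at most four hypergeometric laws. The averages over $\Omega^2$ can be replaced by averages over $B$ independent pairs $(b,c)$.

All three functions $T_i$ take values in $[0,T_*]$, where $T_*=m/(\nu\lambda t_0)$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution functions are uniformly accurate to within $\varepsilon$, except with probability $6e^{-2B\varepsilon^2}$. Outside this event, every $E(T_i-u)_+$ is approximated to within $\varepsilon T_*$.

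Since $\Psi_\theta$ is 1-Lipschitz in $u_0$, the error in (4) is then at most $2\varepsilon T_*/(\kappa\lambda)$. Adding this amount to the Monte Carlo estimate gives
$$\mathrm{FDR}\le\alpha+\delta+6e^{-2B\varepsilon^2}.$$
An error of at most $\eta m$ thus needs a number of draws that does not depend on $N$ or $m$.

### 4.2. Protection against strong dependence

Under strong dependence $\widehat m_0^{\rm perm}$ can be large. Put $\ell=1+\log(t_1/t_0)$. Super-uniformity gives $E_b[1/\tau(p_j(b))]\le\ell$, and hence $E_bM_0(b)\le\ell m$.

The bound (2) is linear in $1/\widehat m$. By (9) below, the conclusion of Theorem 2.1 therefore also holds for the estimator defined by
$$\frac1{\widehat m}=\frac{1-\gamma}{\widehat m_0^{\rm perm}}+\frac\gamma{\ell m},\qquad0<\gamma<1.$$
This estimator is at most $\widehat m_0^{\rm perm}/(1-\gamma)$. It is also at most $1/\gamma$ times the Benjamini–Yekutieli type value $\ell m$.

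## 5. Discussion

For two-sample discrete tests with jointly exchangeable nulls, independence between endpoints is not needed for finite-sample plug-in FDR control. Weak dependence enters only in the efficiency results, so validity does not rest on checking it.

Several restrictions remain.

- Assumption (Exch) is stronger than equality of the marginal event probabilities.
- The condition $\nu>1/2$ excludes Storey's $\lambda=1/2$ and the Pounds–Cheng transformation $g(u)=u$. It allows, for example, $g(u)=\min(2u,1)$.
- With fixed $t_0$, the method is aimed at problems where a non-negligible fraction of the hypotheses can be rejected.
- Under strong dependence, validity is proved but a gain in power is not.
- The constants have not been optimized, and no numerical study is reported.

Finally, discreteness enters the rejection step only through one scalar. It remains open how to use the full null distribution functions there, as Döhler et al. (2018) do under independence, while also estimating the null proportion under arbitrary dependence.

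## Appendix A. Auxiliary results and proofs

### A.1. Some auxiliary results

The functional $\Psi_\theta$ is non-decreasing in both arguments. It is jointly positively homogeneous and jointly subadditive; for subadditivity, add the two minimizers. It also has the standard dual form
$$\Psi_\theta(T;0)=\max\{E[qT]:0\le q\le1/\theta,\ Eq=1\}.\tag{5}$$
Indeed, $E[qT]\le u+\theta^{-1}E(T-u)_+$ for all such $q$. Equality holds when $u$ is a $(1-\theta)$-quantile and $q$ is concentrated on the largest values of $T$.

For every $u\ge0$,
$$\widehat m(J)\le1+u+E_b(T_0-u/\kappa)_++\frac{E_b(T_1-u)_+}{\kappa}+\frac{E_bE_c(T_2-u)_+}{\kappa\lambda}.\tag{6}$$
To see this, note that the sum of the first four terms is at least $\max(u_0,u)$, and insert it in the minimum defining (4).

**Lemma A.1.** *Assume (Samp) and condition on $Z$. For $j\in J$, let $w_j,P_j\in[0,1]$ be functions of column $j$. With $\Gamma=\Gamma(J)$ and an absolute constant $C$,*
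$$\mathbb E\sup_t\Bigl|\sum_{j\in J}\bigl(w_j\mathbf 1\{P_j\le t\}-\mathbb E[w_j\mathbf 1\{P_j\le t\}]\bigr)\Bigr|\le C|J|\sqrt\Gamma\log(e/\Gamma).$$

*Proof.* The maximal correlation of two binary variables is their absolute correlation. The maximal correlation of two vectors formed from independent pairs is the largest maximal correlation of a pair (Witsenhausen, 1975). So any functions $f_j$ of the individual columns satisfy
$$\operatorname{Var}\sum_jf_j\le\sum_{j,k}r_{jk}\sqrt{\operatorname{Var}f_j\operatorname{Var}f_k}\le\sum_jd_j\operatorname{Var}f_j,\qquad d_j=\sum_kr_{jk}.\tag{7}$$

The rest is the Rademacher–Menshov chaining argument. Use quantiles of the average law of the $P_j$ to divide $[0,1]$ into at most $2/\Gamma+3$ consecutive cells. Each cell is a single point or has average probability at most $\Gamma$.

For a union $I$ of cells, let $S(I)$ be the centred version of $\sum_jw_j\mathbf 1\{P_j\in I\}$. For disjoint sets $I$, inequality (7) gives
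$$\sum_I\mathbb ES(I)^2\le\sum_jd_j=|J|^2\Gamma.$$
An initial segment of cells is a union of dyadic blocks, with at most one block at each of $O(\log(e/\Gamma))$ scales. At each scale, the expected maximum of $|S(I)|$ is at most $|J|\sqrt\Gamma$. By monotonicity, a value of $t$ inside a cell adds at most $|J|\Gamma$. ∎

For the next lemma, fix $Z$ and consider a single column with independent entries. Its event probabilities are $\theta_1$ in $Z$ and $\theta_2$ outside. Drop the index $j$ and put
$$e_i(t;b,c)=\mathbb E\bigl[W_i\mathbf 1\{p(b)\le t\}\bigr].$$

**Lemma A.2.**

*(a) If $\theta_1=\theta_2$, then for all $N,b,c,t$,*
$$e_1=e_2=\Pr(p\le t),\qquad e_0\le\Pr(p\le t)/(1-\delta).$$

*(b) Let $\delta>0$ and $g(0+)=0$. Put $\beta_0=1/(1-\delta)$ and $\beta_1=\beta_2=\mathbb EG(Z)/\nu$. Then, as $N\to\infty$,*
$$\sup_{\theta_1,\theta_2}E_bE_c\sup_t\bigl(e_i(t;b,c)-t\beta_i\bigr)_+\longrightarrow0,\qquad i=0,1,2.$$

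*Proof.* (a) Condition on the event counts in the strata generated by $b$ and $c$. These counts determine $p(b)$ and $G(c\mid b)$. The column remains exchangeable within strata, so $G(Z\mid b,c)$ has conditional mean $\nu$.

Next condition only on the counts in the two strata generated by $b$. They determine $p(b)$, and both $G(c\mid b)$ and $G(Z\mid b)$ have conditional mean $\nu$. Since $p(b)$ has the law of $p$, the two identities follow. The inequality follows from $W_0\le1/(1-\delta)$.

(b) Consider any sequence of parameters. Recoding the outcome if necessary, assume $\bar\theta=(\theta_1+\theta_2)/2\le1/2$. By (a) we may assume $\bar\theta>0$.

With probability tending to one over $(b,c)$, the eight cells generated by $Z,b,c$ all have sizes within $n^{2/3}$ of $n/8$. The $e_i$ are bounded, so it suffices to treat sequences of such pairs. By passing to subsequences, we may assume that
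$$\zeta=N(\theta_1-\theta_2)^2/\bar\theta$$
either tends to infinity or is bounded.

For any of the three partitions, let $n_h$ be the size of stratum $h$ and $s_h$ its event count. Let $f_h$ be the fraction of the stratum lying in $Z$, so that $f_h\to1/2$. Write $\mathcal C=(s_h)_h$, $s=\sum_hs_h$ and $K=K(Z)$.

*Case 1: $\zeta\to\infty$.* The stratified permutation law of $K$ has mean $\sum_hf_hs_h$ and variance at most $s=O_P(n\bar\theta)$. The observed deviation $K-\sum_hf_hs_h$ is a linear combination of the entries with coefficients in $[-1,1]$. Its variance is therefore at most $n\bar\theta$, and its mean is
$$(\theta_1-\theta_2)\sum_hn_hf_h(1-f_h)=(\theta_1-\theta_2)\,n\,(1/4+o(1)).$$
Hence the squared deviation divided by $\max(s,n\bar\theta)$ tends to infinity in probability. By Chebyshev's inequality, the stratified and unstratified $p$-values tend to zero in probability. All three weights then tend to zero in probability, and $\sup_te_i\to0$.

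*Case 2: $\zeta$ is bounded.* Let $\mathbb E_0$ refer to i.i.d. Bernoulli$(\bar\theta)$ entries, and let $L$ be the likelihood ratio of the true law with respect to this one. Then
$$\mathbb E_0L^2=\Bigl(1+\frac{(\theta_1-\theta_2)^2}{4\bar\theta(1-\bar\theta)}\Bigr)^n\le e^\zeta.$$
Moreover, $L$ is a function of $(K,s)$ and is monotone in $K$ for fixed $s$.

Let $\Delta$ be the Kolmogorov distance between the null laws of $K$ given $\mathcal C$ and given $s$. We claim that $\mathbb E_0\Delta\to0$. Pass to a further subsequence on which $n\bar\theta$ is bounded or diverges.

- If $n\bar\theta$ is bounded, then $s$ is tight. For each fixed $s$, both laws converge to $\mathrm{Bin}(s,1/2)$.
- If $n\bar\theta\to\infty$, both variances are $(1+o_P(1))\,n\bar\theta(1-\bar\theta)/4$. The means differ by $\sum_h(f_h-\tfrac12)(s_h-n_h\bar\theta)=o_P(\sqrt{n\bar\theta})$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). The Berry–Esseen theorem therefore applies to both laws and proves the claim.

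The claim has two consequences. First, with the same $U$, the stratified and unstratified versions of $R$ differ by at most $\Delta$. Since $R$ is uniform under the null and $g$ is monotone, every $\varepsilon>0$ satisfies
$$\mathbb E_0|G(Z\mid\mathcal P)-G(Z)|\le\Pr\nolimits_0(\Delta>\varepsilon)+4\varepsilon.$$
So this difference tends to zero in $L^1$ and, being bounded, in $L^2$.

Second, for fixed $s$, the function $K\mapsto G(Z)$ has total variation at most 2. Hence $\min(L,A)\,G(Z)$ has total variation at most $3A$ for any $A>0$. Summation by parts and truncation give
$$\mathbb E_0\bigl|\mathbb E_0[LG(Z)\mid\mathcal C]-\mathbb E_0[LG(Z)\mid s]\bigr|\le3A\,\mathbb E_0\Delta+2e^\zeta/A.$$
The left side therefore tends to zero.

Now take the partition generated by $b$ and $c$, and put $\psi=\lambda^{-1}(1-G(c\mid b))\mathbf 1\{p(b)\le t\}$. This is a bounded function of $\mathcal C$. As in (a), $\mathbb E_0[\psi\mid s]\le t$. The two consequences yield, uniformly in $t$,
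$$\begin{aligned}\nu e_2&=\mathbb E_0[L\,G(Z\mid b,c)\,\psi]=\mathbb E_0[L\,G(Z)\,\psi]+o(1)\\&=\mathbb E_0\bigl[\mathbb E_0[LG(Z)\mid s]\,\psi\bigr]+o(1)\le t\,\mathbb EG(Z)+o(1).\end{aligned}$$
For $e_1$, use the partition generated by $b$ and $\psi=\mathbf 1\{p(b)\le t\}$. For $e_0$, do the same with $G$ replaced by 1, and use $W_0\le\beta_0$. ∎

### A.2. Proofs of results

**Proof of Proposition 2.1.** Define
$$D=\frac1\lambda\max\bigl\{E_c[h(c)(v(c)-\lambda)_+]:\ 0\le h\le1,\ E_ch(c)\le\lambda\bigr\}.$$
Choose a maximizer $h$ that vanishes where $v\le\lambda$. Put $\rho=E_ch(c)/\lambda\le1$ and
$$r(a)=\frac{E_c[h(c)H(a,c)]}{\nu\lambda^2}+(1-\rho)y(a),\qquad l(a)=\max\{\kappa,y(a)\}.$$
Since $x_+\ge h(c)x$, every $u\ge l(a)$ satisfies
$$u+\frac1\lambda E_c\Bigl(\frac{H(a,c)}{\nu\lambda}-u\Bigr)_+\ge\frac{E_c[h(c)H(a,c)]}{\nu\lambda^2}+(1-\rho)u\ge r(a).$$
Therefore $Q\ge\max(l,r)$.

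The assumptions on $H$, together with $E_ay(a)=1$ and $y\le1/\nu$, give
$$\sigma:=E_ar(a)=\frac{E_c[h(c)v(c)]}{\lambda^2}+1-\rho=1+\frac D\lambda,\qquad0\le r\le\frac\sigma\nu.$$
So $w=1-\nu r/\sigma$ takes values in $[0,1]$ and has mean $\lambda$. Moreover,
$$\frac1{\max(l,r)}\le\frac wl+\frac\nu\sigma.\tag{8}$$
Indeed, if $r\le l$ the right side equals $1/l+(\nu/\sigma)(1-r/l)\ge1/l$. If $r>l$ it is at least $w/r+\nu/\sigma=1/r$.

Next, $1/l\le1+(v-\lambda)_+/\lambda$. There are three cases.

- If $v\le\lambda$, then $y\ge1$.
- If $\lambda\le v\le\nu$, then $v(1-v)\ge\lambda\nu$, so $1/y\le v/\lambda$.
- If $v\ge\nu$, then $1/\kappa=\nu/\lambda\le v/\lambda$.

The function $w$ is admissible in the definition of $D$, so $E_a[w/l]\le\lambda+D$. Also $E_a[w/l]\le\lambda/\kappa=\nu$. With $x=\lambda+D\ge\lambda$, inequality (8) yields
$$E_a\frac1{Q(a)}\le\min(x,\nu)+\frac{\nu\lambda}x.$$
For $x\in[\lambda,\nu]$, the right side is at most 1 because $(x-\lambda)(x-\nu)\le0$. For $x>\nu$, it is less than $\nu+\lambda=1$. ∎

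**Proof of Theorem 2.1.** Condition on the null columns. Then $Z$ is uniform. For $j\in\mathcal H_0$, the maps $p_j(\cdot)$ and $G_j(\cdot\mid\cdot)$ are fixed functions, and so is $M_0$.

Put $\mu=\Psi_\kappa(M_0;0)$. If $\mu=0$, then $M_0\equiv0$ and there are no false rejections. Assume $\mu>0$.

*Step 1: reduction to a fixed weighting of the nulls.* Let $t_b$ attain the maximum in $M_0(b)$, and let $q$ attain the maximum in (5) for $M_0$ with $\theta=\kappa$. For a function $f$ of $(j,b)$ define
$$\langle f\rangle=\frac1\mu E_b\Bigl[\frac{q(b)}{t_b}\sum_{j\in\mathcal H_0}f(j,b)\mathbf 1\{p_j(b)\le t_b\}\Bigr].$$
This is the expectation under a probability measure that does not depend on $Z$. Set
$$v(c)=\langle1-G_j(c\mid b)\rangle,\qquad H(a,c)=\bigl\langle G_j(a\mid b,c)\,(1-G_j(c\mid b))\bigr\rangle.$$
By (3), these functions satisfy the assumptions of Proposition 2.1. Let $y$ and $Q$ be as in that proposition.

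*Step 2: a lower bound for the estimator.* Let
$$\mathcal A=\bigl\{\langle\mathbf 1\{p_j(Z)\le\delta^2\}\rangle\le\delta\bigr\}.$$
Markov's inequality gives $\Pr(\mathcal A^c)\le\delta$. For $\delta=0$ the event is certain, since the $p$-values are positive.

Drop the false nulls from each $T_i$ and evaluate at $t=t_b$. All weights are nonnegative, so
$$E_b[qT_1]\ge\mu\,y(Z),\qquad E_b[qT_2(b,c)]\ge\frac{\mu H(Z,c)}{\nu\lambda},$$
and $E_b[qT_0]\ge\mu$ on $\mathcal A$. By (5), $u_0\ge\mu\max\{\kappa,y(Z)\}$ on $\mathcal A$.

Since $q\le1/\kappa$, Jensen's inequality gives, for every $u$,
$$\frac{E_bE_c(T_2-u)_+}{\kappa\lambda}\ge\frac1\lambda E_c\bigl(E_b[qT_2]-u\bigr)_+\ge\frac1\lambda E_c\Bigl(\frac{\mu H(Z,c)}{\nu\lambda}-u\Bigr)_+.$$
It follows that $\widehat m_0^{\rm perm}\ge\mu Q(Z)$ on $\mathcal A$, whatever the false null columns are.

*Step 3: conclusion.* Let $u^*\ge0$ attain the minimum defining $\mu$. We have $M_0\le u^*+(M_0-u^*)_+$ and $Q\ge\kappa$. Proposition 2.1 now gives
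$$\mathbb E\Bigl[\frac{M_0(Z)}{\widehat m_0^{\rm perm}}\mathbf 1_{\mathcal A}\Bigr]\le\frac1\mu\Bigl(u^*E_a\frac1{Q(a)}+\frac{E_a(M_0(a)-u^*)_+}\kappa\Bigr)\le1.\tag{9}$$
Apply (2) on $\mathcal A$ and use $\mathrm{FDP}\le1$ on its complement. Averaging over the null columns gives $\mathrm{FDR}\le\alpha+\delta$. Inequality (9) remains true for any larger estimator. ∎

**Proof of Theorem 3.1.** Each $T_i$ is subadditive over disjoint sets of endpoints. Both $\Psi_\theta$ and the maximum in (4) are monotone and subadditive. This proves the first inequality.

Now take $J=\mathcal H_0$ and fix $Z,b,c$. Each weight is a function of a single column and is bounded by $1/(\nu\lambda)$. By Lemma A.2(a), the expectation of the sum in $T_1$ or $T_2$ is at most $t\,m_0^{\rm eff}$ for $t\in[t_0,t_1]$. For $T_0$ it is at most $t\,m_0^{\rm eff}/\kappa$, because $1-\delta\ge\kappa$.

Lemma A.1 therefore bounds each of
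$$\mathbb E(T_0-m_0^{\rm eff}/\kappa)_+,\qquad\mathbb E(T_1-m_0^{\rm eff})_+,\qquad\mathbb E(T_2-m_0^{\rm eff})_+$$
by $Cm_0\sqrt{\Gamma_0}\log(e/\Gamma_0)/(\nu\lambda t_0)$. Average over $Z,b,c$ and apply (6) with $u=m_0^{\rm eff}$. The additive 1 is absorbed because $\Gamma_0\ge1/m_0$. ∎

**Proof of Proposition 3.1.** It suffices to treat $m_0=k$. Repeating every column $d$ times leaves $\Gamma_0$ unchanged, and leaves the FDP of (1) unchanged when $\widehat m$ is multiplied by $d$.

*The model.* Let all null entries be independent Bernoulli$(1/2)$ variables, independent of $Z$. Choose $N$ so large that, with probability at least $1-k^{-2}$, every null $p$-value is within $1/k$ of its randomized version. These randomized versions are independent and uniform.

Put $V(t)=\#\{j\in\mathcal H_0:p_j\le t\}$ and $\xi(t)=\sqrt k\,(V(t)/k-t)$. In expected supremum norm, $\xi$ is within $o(1)$ of a uniform empirical process. It thus converges to a Brownian bridge $\mathbb B$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\xi|$ is uniformly integrable, so $\xi$ is also asymptotically equicontinuous in $L^1$.

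Fix $t_0<t'<t''<t_1$, and let $t^*\in\{t',t''\}$ maximize $V(t)/t$. Take $\lceil k/\alpha\rceil$ false null columns. Let $S=\lceil kt^*(1/\alpha-1)\rceil$ of them equal the indicator of $Z$. Give the others $p$-values in $(t_1,\lambda]$. For large $N$ this is possible, and the first $S$ columns have $p$-values below $t_0$. Assumption (Exch) holds.

*The contradiction.* Suppose the proposition fails. Then along some sequence $k\to\infty$ there are valid estimators with $\mathbb E(\widehat m-k)_+\le c_k\sqrt k$ and $c_k\to0$.

Whenever (1) rejects anything, it rejects exactly $S$ false nulls. So the FDP is non-increasing in $\widehat m$, and we may replace $\widehat m$ by $\max(\widehat m,k)$.

Put $\varepsilon=\max(\sqrt{c_k},k^{-1/4})$ and
$$\mathcal B=\Bigl\{\widehat m\le k(1+\varepsilon),\ \ \sup_t|V(t)/k-t|\le\varepsilon\Bigr\}.$$
The inequalities of Markov and of Dvoretzky, Kiefer and Wolfowitz give $\Pr(\mathcal B^c)=o(k^{-1/2})$. On $\mathcal B$, uniformly in $t$,
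$$\alpha(V(t)+S)/\widehat m=\alpha t+(1-\alpha)t^*+O(\varepsilon).$$
Hence the threshold $\hat t=\alpha\hat k/\widehat m$ equals $t^*+O(\varepsilon)$. For large $k$ it lies in $(t_0,t_1)$, and on $\mathcal B$,
$$\mathrm{FDP}=\frac{\alpha V(\hat t)}{\hat t\,\widehat m}\ge\alpha\Bigl(1+\frac{\xi(\hat t)}{\hat t\sqrt k}\Bigr)-2\alpha\,\frac{\widehat m-k}k.$$
Taking expectations and using equicontinuity,
$$\mathrm{FDR}\ge\alpha+\frac\alpha{\sqrt k}\Bigl(\mathbb E\max\Bigl\{\frac{\mathbb B(t')}{t'},\frac{\mathbb B(t'')}{t''}\Bigr\}+o(1)\Bigr).$$
The two Gaussian variables are centred and not almost surely equal, so their expected maximum is positive. This contradicts FDR control. ∎

**Proof of Theorem 3.2.** Write $\Gamma=\Gamma(\{1,\dots,m\})$. Since $\Gamma\ge1/m$, we have $m\to\infty$. Put
$$u_1=m_0^{\rm eff}+\frac1\nu\sum_{j\in\mathcal H_1}\mathbb EG_j(Z),\qquad u=\max\Bigl\{\frac{\kappa m}{1-\delta},\,u_1\Bigr\}.$$

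Apply Lemma A.2(a) to the true nulls and Lemma A.2(b) to the false nulls. For $t\in[t_0,t_1]$, the expectation of the sum in $T_0$ is at most $tu/\kappa$, and those in $T_1$ and $T_2$ are at most $tu$, up to errors. The supremum over $t$ of each error has average $o(m)$ over $(b,c)$.

By Lemma A.1, the sums deviate from their expectations by $O(m\sqrt\Gamma\log(e/\Gamma))=o(m)$ in expected supremum norm, uniformly in $(Z,b,c)$. Inequality (6) therefore gives
$$\mathbb E(\widehat m_0^{\rm perm}-u)_+=o(m).$$

Finally, $\mathbb EG_j(Z)=\nu$ for every true null. Thus $\widehat m_0^{\rm mean}-(m_0-m_0^{\rm eff})$ has mean $u_1+1/\nu$. By (7), its standard deviation is at most $m\sqrt\Gamma/\nu=o(m)$. Replacing $u_1$ by this quantity in the definition of $u$ proves the theorem. ∎
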